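\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,algorithm,enumitem}
\usepackage[noend]{algpseudocode}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\KL}{KL}
\setkomafont{sectioning}{\rmfamily\bfseries}

\begin{document}
\title{Convergence of the Multivariate Myriad Filter for Arbitrary Samples and All Degrees of Freedom}
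\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized multivariate myriad filter of Laus and Steidl estimates location and scatter of the Student-$t$ distribution. Its convergence is known for $\nu\ge1$ degrees of freedom, samples in general position and sufficiently small weights. We extend this in two respects. First, we prove that the filter converges for every $\nu>0$, all affinely spanning samples, all weights and all starting values, even if the likelihood is unbounded. Second, we describe the limit. It is a critical point of the likelihood of the samples in an affine subspace which is at least as dense as every subspace containing it. Conversely, if this comparison is strict, then each strict local maximizer on the subspace attracts an open set of starting values. The proof rests on an expansion of unbounded gradient sequences in iterated logarithms which needs no convexity.
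\end{abstract}

\section{Introduction}
Myriad filters are robust nonlinear filters derived from maximum likelihood (ML) estimation for heavy-tailed distributions. Laus and Steidl \cite{LS} introduced the generalized multivariate myriad filter (GMMF), a fixed point iteration for the location $\mu\in\R^d$ and the scatter matrix $\Sigma$ of a Student-$t$ distribution with $\nu$ degrees of freedom, and used it for patch-based image denoising. Their main result \cite[Theorem~5.4(i)]{LS} says that the iterates converge to the ML estimator if $\nu\ge1$, any $d+1$ samples are affinely independent, and the weights satisfy $d\,w_{\max}<(\nu+d-1)/(\nu+d)$. The proof uses that the estimator exists and is the only critical point.

Both properties can fail. By the work of Kent and Tyler \cite{KT}, see also \cite{DPS}, the estimator exists if
\begin{equation}\label{KT}
\sum_{x_i\in B}w_i<\frac{\nu+\dim B}{\nu+d}\qquad\text{for all affine subspaces }B\subsetneq\R^d ,
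\end{equation}
and it is then unique for $\nu\ge1$, while for $\nu<1$ there may be several local maxima. Repeated or coplanar samples can violate \eqref{KT}, and for small $\nu$ every sample set does. For $d=1$ and $\nu>1$, an extension of the estimator to such data was given in \cite{DSW}. The Gauss--Seidel variant of the GMMF is due to Kent, Tyler and Vardi \cite{KTV} and was studied as an EM algorithm in \cite{ACK,MVD}. For variants which also update $\nu$, monotone descent and convergence of a subsequence are treated in \cite{HHLS}.

Singular limits have mainly been examined for Tyler's iteration, that is, for known location and $\nu=0$. Extending \cite{Zhang}, Lerman and Zhang \cite{LZ} proved convergence when a unique proper subspace contains the most samples per dimension, at or above the existence threshold. Holmes \cite{Holmes} found the exact rate for a single critical subspace. The objective function there is geodesically convex. This is no longer true for the joint estimation of location and scatter with $\nu<1$.

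In this paper, we remove all three hypotheses from the theorem of Laus and Steidl. We show that the GMMF and its Gauss--Seidel variant always converge, and we give a necessary and a nearly matching sufficient condition for a pair $(\mu,\Sigma)$ to be a limit. The main difficulty is the case where $\nu<1$ and \eqref{KT} fails. Then neither convexity nor compactness is available, and the iterates can collapse onto different subspaces depending on the starting value.

Our approach is to remove a linear drift from the logarithms of the weights computed by the filter. What remains is a perturbed gradient sequence, which may still have infinite length, so that the usual \L{}ojasiewicz argument does not apply. We expand it in iterated logarithms up to an error $o(1)$. Such expansions with error $O(1)$ were obtained for convex problems by Haiden et al.\ \cite{HKKP} and Soudry et al.\ \cite{Soudry}. Our proof is related to that of Thom's gradient conjecture by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, from which we take the idea of splitting off a characteristic exponent and examining the remainder. For recent results on limit directions and non-oscillation of definable gradient flows, see \cite{DJK,NO}. They concern flows in continuous time, whereas we need discrete steps with errors.

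In Section~\ref{sec:filter}, we recall the likelihood function and the filter. Section~\ref{sec:grad} contains the expansion of gradient sequences and is independent of the statistical problem. We apply it in Section~\ref{sec:conv}, where the main results are Theorems~\ref{thm:main} and \ref{thm:attr}. Section~\ref{sec:concl} lists questions that remain open.

\section{Weighted Likelihood Function and Myriad Filter}\label{sec:filter}
In this section, we fix the setting and express the likelihood in terms of logarithmic weights.

\begin{Assumption}\label{ass}
We have $\nu>0$, the weights $w_1,\dots,w_n$ are positive with sum $1$, and the affine hull of $x_1,\dots,x_n$ is $\R^d$.
\end{Assumption}

Samples may be repeated. The last condition only keeps the matrices below invertible and can always be met by passing to the affine hull.

\paragraph{Likelihood and filter.}
Let $D=d+\nu$ and $\delta_i=\delta_i(\mu,\Sigma)=(x_i-\mu)^\tT\Sigma^{-1}(x_i-\mu)$, where $\Sigma$ lies in the set $\SPD(d)$ of symmetric positive definite matrices. Up to constants, the negative log-likelihood is
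\[
L(\mu,\Sigma)=D\sum_iw_i\log(\nu+\delta_i)+\log\det\Sigma .
\]
For a probability vector $p$ we set
\[
m(p)=\sum_ip_ix_i,\qquad C(p,\mu)=\sum_ip_i(x_i-\mu)(x_i-\mu)^\tT,\qquad C(p)=C(p,m(p)),
\]
so that $C(p,\mu)=C(p)+(\mu-m(p))(\mu-m(p))^\tT$. All our results hold for both versions of Algorithm~\ref{alg}. Note that they commute with affine changes of coordinates.

\begin{algorithm}[ht]
\caption{GMMF \cite{LS} ($\tilde\mu_r=\mu_r$) and its Gauss--Seidel variant \cite{KTV} ($\tilde\mu_r=\mu_{r+1}$)}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} any $\mu_0\in\R^d$, $\Sigma_0\in\SPD(d)$
\For{$r=0,1,\dots$}
\State $\displaystyle\delta_{i,r}=\delta_i(\mu_r,\Sigma_r),\qquad U_r=\sum_i\frac{w_i}{\nu+\delta_{i,r}},\qquad p_{i,r}=\frac{w_i}{U_r(\nu+\delta_{i,r})}$
\State $\mu_{r+1}=m(p_r),\qquad\Sigma_{r+1}=C(p_r,\tilde\mu_r)$
\EndFor
\end{algorithmic}
\end{algorithm}

With $U$ and $p$ computed from $(\mu,\Sigma)$ in this way, the critical points of $L$ are the solutions of $\mu=m(p)$, $\Sigma=DU\,C(p)$. Since $\tr(\Sigma^{-1}C(p,\mu))=1/U-\nu$, both critical points and fixed points satisfy $U=1/D$. Hence they coincide. They form a semialgebraic set, so $L$ has only finitely many critical values.

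For an affine subspace $A$, we define its weight and its \emph{density} by
\[
w(A)=\sum_{x_i\in A}w_i,\qquad\kappa(A)=\frac{w(A)}{\nu+\dim A}.
\]
If $A$ is the affine hull of the samples it contains, then $L_A$ denotes the function $L$ of these samples, with weights $w_i/w(A)$, dimension $\dim A$ and the same $\nu$. Its arguments are the pairs $(\mu,\Sigma)$ with $\Sigma\succeq0$ and $\mu+\ran\Sigma=A$. If $A$ is a point, the only such pair counts as a critical point and a strict minimizer.

\paragraph{Logarithmic weights.}
Working with weights instead of matrices is common for Tyler's estimator, see \cite{Holmes,LZ}. Functions and quotients of vectors are taken componentwise, and $1_J$ is the indicator vector of $J$. For $\theta\in\R^n$ let $\ell(\theta)=\log\sum_i\e^{\theta_i}$, $p(\theta)=\nabla\ell(\theta)$ and
\begin{gather*}
G(\theta;\mu,\Sigma)=\log\Big(\frac1D\sum_i\e^{\theta_i}(\nu+\delta_i)\Big)+\frac1D\log\det\Sigma,\\
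F_\mu(\theta)=\ell(\theta)+\frac1D\log\det C(p(\theta),\mu),\qquad F(\theta)=\ell(\theta)+\frac1D\log\det C(p(\theta)).
\end{gather*}
Further, let $z_i=(x_i^\tT,1)^\tT$ and $M(p)=\sum_ip_iz_iz_i^\tT$. We call $J\subseteq\{1,\dots,n\}$ a \emph{basis} if $(z_i)_{i\in J}$ is a basis of $\R^{d+1}$.

\begin{Lemma}\label{lem:F}
Write $p=p(\theta)$.
\begin{enumerate}
\item We have $G(\theta;\mu,\Sigma)\ge F_\mu(\theta)\ge F(\theta)$, with equality if and only if $\Sigma=C(p,\mu)$, respectively $\mu=m(p)$.
\item The minimum of $G(\theta;\mu,\Sigma)-\ip w\theta$ over $\theta$ is $L(\mu,\Sigma)/D$ plus a constant. It is attained exactly if $p_i$ is proportional to $w_i/(\nu+\delta_i)$.
\item There are constants $b_J>0$ such that
\begin{align}
DF(\theta)&=\log\sum_{J\text{ basis}}b_J\,\e^{\ip{1_J}\theta}+(\nu-1)\log\sum_i\e^{\theta_i},\label{CB}\\
D\,\partial_iF(\theta)&=p_i\big(\nu-1+z_i^\tT M(p)^{-1}z_i\big)=p_i\big(\nu+\delta_i(m(p),C(p))\big).\label{dF}
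\end{align}
\item We have $\nabla^2F\preceq\diag(\nabla F)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\lambda_j$ are the eigenvalues of $\Sigma^{-1}C(p,\mu)$, then
\[
G-F_\mu=\log\frac{\nu+\sum_j\lambda_j}D-\frac1D\sum_j\log\lambda_j .
\]
Thus the first inequality in (i) is Jensen's inequality, and the second follows from $C(p,\mu)\succeq C(p)$. Part (ii) is Jensen's inequality with weights $w_i$. A Schur complement gives $\det M(p)=\det C(p)$ and $z_i^\tT M(p)^{-1}z_i=1+\delta_i(m(p),C(p))$. Hence $DF=\log\det\sum_i\e^{\theta_i}z_iz_i^\tT+(\nu-1)\ell$, and (iii) follows from the Cauchy--Binet formula and by differentiation. Finally,
\[
F(\theta+a)\le G(\theta+a;m(p),C(p))=F(\theta)+\log\sum_i\partial_iF(\theta)\,\e^{a_i},
\]
with equality at $a=0$. Comparing the Hessians at $a=0$ gives (iv).
\end{proof}

By (i) and (ii), a step of Algorithm~\ref{alg} consists of partial minimizations of $G-\ip w\cdot$. In particular, it does not increase $L$. By \eqref{CB}, $F$ is convex for $\nu\ge1$, whereas for $\nu<1$ it is a difference of convex functions.

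\section{Unbounded Gradient Sequences}\label{sec:grad}
In this section, we determine the asymptotic behavior of perturbed gradient sequences in a Euclidean space $E$, which we identify with $\R^N$ by an orthonormal basis. Let $\mathcal F$ be the set of real linear combinations of functions $x\mapsto\log\sum_jb_j\e^{\ip{a_j}x}$, where the sums are finite and $b_j>0$. It contains the linear functions. Each derivative of $f\in\mathcal F$ of positive order is bounded, and
\begin{equation}\label{euler}
\ip{\nabla f(x)}x=f(x)+O(1).
\end{equation}
Indeed, for a single logarithm the difference is $\sum_j\pi_j\log(\pi_j/b_j)$ with a probability vector $\pi$. We write $\log^{(j)}$ for the $j$-fold iterated logarithm.

\subsection{Tame Sets}
\emph{Definable} means definable in the real field with restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded \cite{Miller}. We use the following facts, see \cite{Miller} and \cite[Section~4]{DM}.
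\begin{enumerate}[label=(D\arabic*)]
\item A definable family of nonempty sets has a definable selection. Definable functions of one variable are piecewise monotone. The domain of a definable map has a finite cylindrical decomposition into cells on which the map is $C^2$, and it can be chosen compatible with finitely many given definable sets.
\item A positive definable function on a half-line satisfies $\varphi(T)\sim aT^b$ as $T\to\infty$, with $a>0$ and $b\in\R$. In a definable family of functions only finitely many exponents $b$ occur.
\end{enumerate}
We regard points $x,z$, heights $h$ and times $s$ as \emph{logarithmic} variables, and gradients $g$ and velocities $v$ as ordinary ones. A set or map is \emph{tame} if it becomes definable once each logarithmic variable is replaced by its componentwise exponential. Affine maps between logarithmic variables are tame. On bounded sets the two kinds of variables are interchangeable, so distances truncated at $1$ are tame. An \emph{arc} is a tame $C^1$ map on an open interval, and a dot denotes the derivative along it. If $s\mapsto x(s)$ is tame, then by (D2) there are $a,b\in E$ with
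\begin{equation}\label{growth}
x(s)=sb+a+o(1),\qquad x'(s)\to b\qquad(s\to\infty).
\end{equation}
Here the second statement holds because $x'$ is definable in $\e^s$, so its components are eventually monotone.

A \emph{gradient relation} is a tame set $\Gamma\subseteq\R\times E\times E$ of triples $(h,x,g)$ such that $\dot h=\ip g{\dot x}$ along every arc in $\Gamma$. An example is $\{(f(x),x,\nabla f(x)):x\in E\}$ for $f\in\mathcal F$. The next lemma is a version of the Bochnak--\L{}ojasiewicz inequality.

\begin{Lemma}\label{lem:BL}
For a gradient relation $\Gamma$ there is $c_0>0$ such that $|g|\ge c_0$ for all $(h,x,g)\in\Gamma$ with $|h|$ sufficiently large.
\end{Lemma}

\begin{proof}
Suppose not. Replacing $(h,g)$ by $(-h,-g)$ if necessary, we obtain from (D1) an arc $h\mapsto(h,x(h),g(h))$ in $\Gamma$ with $g(h)\to0$ as $h\to\infty$. By \eqref{growth}, $x'(h)$ is bounded. This contradicts $\ip{g(h)}{x'(h)}=1$.
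\end{proof}

A \emph{velocity relation} is a tame set $\Lambda\subseteq[s_0,\infty)\times E\times E$ of triples $(s,x,v)$ which contains all triples with $v=0$, on which $v$ is bounded, and along whose arcs $\ip v{\dot x}=|v|^2\dot s$.

\begin{Lemma}\label{lem:limit}
Let $\Lambda$ be a velocity relation and $y\in E$. Set $\Lambda^s=\{(x-sy,v):(s,x,v)\in\Lambda\}$, and let $\Lambda_y$ be the tame set of all $(z,v)$ with $\dist((z,v),\Lambda^s)\to0$ as $s\to\infty$.
\begin{enumerate}
\item There are $\eps,c>0$ such that, for all large $s$, each $(z,v)\in\Lambda^s$ with $|z|\le\eps s$ has distance at most $\e^{-cs}$ from $\Lambda_y$.
\item On $\Lambda_y$ we have $\ip vy=|v|^2$.
\item Along every arc in $\Lambda_y$ we have $\ip v{\dot z}=0$.
\end{enumerate}
\end{Lemma}

We prove this lemma in the appendix.

\subsection{Descent Curves}
For a Lipschitz curve $x\colon[t_0,\infty)\to E$, which need not be tame, put
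\[
S(t)=\int_t^\infty|x'|^2,\qquad a_k=S(k-1)-S(k+1).
\]
We call $x$ a \emph{descent curve} if $S$ is finite and there are a gradient relation $\Gamma$ and $c>0$ with the following property. For almost all large $t$ and $k=\lfloor t\rfloor$, some $(h,\xi,g)\in\Gamma$ satisfies
\begin{equation}\label{descent}
|h-S(k)|+|\xi-x(t)|^2+|g+x'(t)|=O\big(a_k+S(k-1)^{3/2}+\e^{-ck}\big).
\end{equation}
First, we use the logarithm of the height as a new time.

\begin{Lemma}\label{lem:time}
Let $x$ be a descent curve, $H(t)=S(t)+\e^{-ct}$ and $\sigma=-\log H$. There are a Lipschitz curve $X$ and a velocity relation $\Lambda$ such that
\begin{enumerate}
\item $X(\sigma(t))-x(t)\to0$;
\item $\dist\big((s,X(s),X'(s)),\Lambda\big)=O(\e^{-s/4})$ for almost all $s$;
\item if $X'-y$ is square integrable for some $y\ne0$, then $\sigma(t)=\log t-2\log|y|+o(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The function $\sigma$ is locally bi-Lipschitz and increases to $\infty$. Call an integer $k$ \emph{bad} if
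\[
\text{(a)}\quad a_k>H(k-1)^{3/2}\qquad\text{or}\qquad\text{(b)}\quad\e^{-ck}>H(k-1)^3 ,
\]
and let $\mathcal N$ be the union of the intervals $[k,k+1]$ with $k$ bad.

(i) Let $k-1\ge t$. In case (a), concavity of the fourth root gives
\[
\int_k^{k+1}|x'|\le a_k^{1/2}\le a_kH(k-1)^{-3/4}\le4\big(H(k-1)^{1/4}-H(k+1)^{1/4}\big).
\]
In case (b), the integral is at most $H(k-1)^{1/2}\le H(t)^{1/4}\e^{-ck/12}$. Since also $\int_t^{t+2}|x'|\le(2H(t))^{1/2}$, summation shows that
\[
X(\sigma(t)):=x(t)+\int_{\mathcal N\cap[t,\infty)}x'=x(t)+O\big(H(t)^{1/4}\big).
\]

(ii) The triples $(-\log h,\xi,-g/h)$ with $(h,\xi,g)\in\Gamma$ and $0<h<1$ form a gradient relation. By Lemma~\ref{lem:BL}, there is $s_0>0$ such that $|g|\ge c_0h$ whenever $0<h\le\e^{-s_0}$. Therefore the corresponding triples $(-\log h,\xi,-hg/|g|^2)$, together with all $(s,\xi,0)$ for $s\ge s_0$, form a velocity relation $\Lambda$.

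For almost all $t\in\mathcal N$ we have $X'(\sigma(t))=0$, so the distance in (ii) is zero. Let $t\notin\mathcal N$ be large and write $H=H(t)$. Then $H(k-1)-H=O(H(k-1)^{3/2})$, so the right-hand side of \eqref{descent} is $O(H^{3/2})$. Together with $|g|\ge c_0h$ this gives
\begin{equation}\label{good}
h=H\big(1+O(H^{1/2})\big),\qquad x'(t)=-g+O(H^{1/2}|g|),\qquad\e^{-ct}=O(H|g|^2).
\end{equation}
Consequently
\[
X'(\sigma(t))=\frac{Hx'(t)}{|x'(t)|^2+c\e^{-ct}}=-\frac{hg}{|g|^2}+O(H^{1/2}).
\]
Moreover, $-\log h=\sigma(t)+O(H^{1/2})$ and $\xi=X(\sigma(t))+O(H^{1/4})$. This proves (ii) and shows that $X$ is Lipschitz on a half-line.

(iii) The product $|X'(\sigma)|^2(\e^\sigma)'$ vanishes on $\mathcal N$. Outside $\mathcal N$ it equals $|x'|^2/(|x'|^2+c\e^{-ct})$, which tends to $1$ by \eqref{good}. Since $|X'|^2-|y|^2$ is square integrable, integration gives
\[
|y|^2\e^{\sigma(t)}\sim\int^{\sigma(t)}|X'(s)|^2\e^s\,\mathrm ds\sim\big|[t_0,t]\setminus\mathcal N\big| .
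\]
In particular $1/H(t)=O(t)$, so (b) occurs only finitely often. In case (a) we have
\[
H(k+1)^{-1/2}-H(k-1)^{-1/2}\ge\tfrac12a_kH(k-1)^{-3/2}\ge\tfrac12 ,
\]
so (a) occurs $O(\sqrt t)$ times up to time $t$. Thus $|y|^2\e^{\sigma(t)}\sim t$.
\end{proof}

Next, we split off the linear growth in the new time.

\begin{Lemma}\label{lem:dir}
For the curve $X$ of Lemma~\ref{lem:time}, the limit $y=\lim_{s\to\infty}X(s)/s$ exists. If $y=0$, then $X$ converges. Otherwise $z(s)=X(s)-sy$ is a descent curve and $\ip y{z(s)}$ converges.
\end{Lemma}

\begin{proof}
We disregard the null set in Lemma~\ref{lem:time}(ii). By Lemma~\ref{lem:limit}(i),(ii), for each $y\in E$ there are $\eps_y,c_y>0$ such that, at the large times $s$ with $|X(s)/s-y|<\eps_y$,
\begin{equation}\label{near}
\dist\big((X(s)-sy,X'(s)),\Lambda_y\big)=O(\e^{-c_ys}),\qquad\ip{X'(s)}y-|X'(s)|^2=O(\e^{-c_ys}).
\end{equation}
The functions $Y(\tau)=\e^{-\tau}X(\e^\tau)$ and $V(\tau)=X'(\e^\tau)$ are bounded, and $Y'=V-Y$. Applying \eqref{near} along sequences on which $Y$ converges, we get $\ip V{V-Y}\to0$. Hence
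\begin{equation}\label{lyap}
\tfrac12\big(|Y|^2\big)'=-|Y'|^2+o(1).
\end{equation}
Call $y$ a \emph{rest point} if $Y\to y$ and $V\to y$ along some sequence $\tau_k\to\infty$. If $y,\tilde y$ are rest points with $|y-\tilde y|<\min(\eps_y,\eps_{\tilde y})$, then \eqref{near} gives $|y|^2=\ip y{\tilde y}=|\tilde y|^2$, so $y=\tilde y$. For each $j$, the rest points with $\eps_y>1/j$ are therefore $1/j$-separated. So there are at most countably many rest points.

Suppose that $|Y|$ does not converge. Choose $\liminf|Y|<\rho<\rho'<\limsup|Y|$ such that no rest point has norm $\rho$. There are intervals $[\tau_k,\tau_k']$ with $\tau_k\to\infty$ on which $|Y|\ge\rho$, and such that $|Y(\tau_k)|=\rho$ and $|Y(\tau'_k)|=\rho'$. By \eqref{lyap} their lengths tend to $\infty$, and then $\int_{\tau_k}^{\tau_k+1}|Y'|^2\to0$. So a cluster point of $Y(\tau_k)$ is a rest point of norm $\rho$, a contradiction. Thus $|Y|$ converges. Now \eqref{lyap} gives $\int_\tau^{\tau+1}|Y'|^2\to0$, and every cluster point of $Y$ is a rest point. The set of cluster points is connected and countable, hence a single point $y$.

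For this $y$, \eqref{near} holds at almost all large times. If $y=0$, then $X'$ decays exponentially and $X$ converges. Otherwise the second part of \eqref{near} reads
\begin{equation}\label{height}
\ip y{z'}=-|z'|^2+O(\e^{-c_ys}).
\end{equation}
By Lemma~\ref{lem:limit}(iii), $\Gamma_y=\{(\ip y\zeta,\zeta,y-v):(\zeta,v)\in\Lambda_y\}$ is a gradient relation. By \eqref{near}, the triple $(\ip yz,z,-z')$ is exponentially close to $\Gamma_y$. If $\int|z'|^2$ were infinite, then $\ip yz\to-\infty$, and $|z'|$ would be bounded away from zero by Lemma~\ref{lem:BL}. In view of \eqref{height}, this contradicts $z(s)=o(s)$. Hence $\ip y{z(s)}=h_\infty+\int_s^\infty|z'|^2+O(\e^{-c_ys})$ for some $h_\infty\in\R$. Shifting the heights in $\Gamma_y$ by $-h_\infty$, we obtain \eqref{descent} for $z$.
\end{proof}

\begin{Lemma}\label{lem:curve}
Every descent curve has an expansion $x(t)=a+\sum_{j=1}^Ny^{(j)}\log^{(j)}t+o(1)$ with $a,y^{(j)}\in E$.
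\end{Lemma}

\begin{proof}
Let $E(x)$ be the subspace of all $u\in E$ for which $\ip u{x(t)}$ is bounded. We show by induction on its codimension that an expansion with at most that many logarithms exists. Take $X,y,z$ from Lemmata~\ref{lem:time} and \ref{lem:dir}. Then $y\perp E(x)$. If $y=0$, in particular if $E(x)=E$, then $x$ converges. Otherwise $E(z)\supseteq E(x)\oplus\R y$, so the induction hypothesis applies to $z$. We insert its expansion into $x(t)=\sigma(t)y+z(\sigma(t))+o(1)$. By Lemma~\ref{lem:time}(iii), $\sigma(t)-\log t$ converges, and hence $\log^{(j)}\sigma(t)=\log^{(j+1)}t+o(1)$ for $j\ge1$. This gives the claim.
\end{proof}

\subsection{Expansion of Gradient Sequences}

\begin{Theorem}[Expansion in Iterated Logarithms]\label{thm:seq}
Let $f\in\mathcal F$ and $c>0$. Let $\{\eta_r\}_r\subset E$ have increments $u_r=\eta_{r+1}-\eta_r$ with $\sum_r|u_r|^2<\infty$, and suppose that
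\[
\nabla f(\eta_r)=-u_r+O\big(|u_r|^2+|u_{r-1}|^2+\e^{-cr}\big),\qquad\limsup_{r\to\infty}\lambda_{\max}\big(\nabla^2f(\eta_r)\big)<2 .
\]
Then $\eta_r=a+\sum_{j=1}^Ny^{(j)}\log^{(j)}r+o(1)$ for some $a,y^{(j)}\in E$.
\end{Theorem}

\begin{proof}
Put $g_r=\nabla f(\eta_r)$, $H_r=\nabla^2f(\eta_r)$ and $\rho_r=|u_r|+|u_{r-1}|+\e^{-cr/2}$. Then $g_r=O(\rho_r)$, and by Taylor's formula
\[
f(\eta_{r+1})-f(\eta_r)=-|u_r|^2+\tfrac12\ip{g_r}{H_rg_r}+O(\rho_r^3),\qquad g_{r+1}=(I-H_r)g_r+O(\rho_r^2).
\]
For large $r$, the matrices $P_r=\frac12(2I-H_r)^{-1}$ are bounded and $P_{r+1}=P_r+O(\rho_r)$. Since $P_r((I-H_r)^2-I)=-\frac12H_r$, the numbers $\hat f_r=f(\eta_r)+\ip{g_r}{P_rg_r}$ satisfy
\[
\hat f_{r+1}-\hat f_r=-|u_r|^2+O(\rho_r^3).
\]
Thus they converge to some $f_\infty$. Let $x$ be the piecewise linear curve with $x(r)=\eta_r$. Then $S(k)=\sum_{r\ge k}|u_r|^2$ and $a_k=|u_{k-1}|^2+|u_k|^2$. Summation over $r\ge k$ gives
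\[
f(\eta_k)-f_\infty=S(k)+O\big(a_k+S(k-1)^{3/2}+\e^{-ck}\big).
\]
So \eqref{descent} holds with $(h,\xi,g)=(f(\eta_k)-f_\infty,\eta_k,g_k)$, and Lemma~\ref{lem:curve} applies.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
In this section, we prove the convergence of Algorithm~\ref{alg} under Assumption~\ref{ass} and examine its limits. Define
\[
t_r=(\mu_{r+1}-\tilde\mu_r)^\tT\Sigma_{r+1}^{-1}(\mu_{r+1}-\tilde\mu_r)\in[0,1),\qquad q_{i,r}=\frac{p_{i,r}(\nu+\delta_{i,r+1})}{D-t_r}.
\]
The vector $q_r$ is a probability vector, because
\begin{equation}\label{trace}
\sum_ip_{i,r}\delta_{i,r+1}=\tr\big(\Sigma_{r+1}^{-1}C(p_r)\big)=d-t_r .
\end{equation}
The recursion $\theta_0=\log p_0$, $\theta_{r+1}=\theta_r+\log(w/q_r)$ yields $p_r=p(\theta_r)$. We abbreviate
\[
G_r=G(\theta_r;\mu_{r+1},\Sigma_{r+1}),\qquad\psi(y)=\log\sum_iw_i\e^{-y_i},\qquad\KL(\pi,q)=\sum_i\pi_i\log\frac{\pi_i}{q_i},
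\]
and recall that $\KL(\pi,q)\ge\frac12|\pi-q|^2$ for probability vectors. The letter $c$ denotes positive constants.

\subsection{Asymptotics of the Weights}
We begin with estimates for a single step.

\begin{Lemma}\label{lem:step}
\begin{enumerate}
\item The $q_{i,r}$ have a positive lower bound depending only on $w,\nu,d$. In particular, $\theta_{r+1}-\theta_r=O(1)$ and $p_{r-1}\le Kp_r$ with a constant $K=K(w,\nu,d)$.
\item We have $\nabla F(\theta_r)=q_r+O(t_r)$ and $F(\theta_r)\le G_r\le F_{\mu_r}(\theta_r)-t_r/D$.
\item For each $y\in\R^n$ there is $\theta'$ on the segment from $\theta_{r+1}-y$ to $\theta_{r+1}$ such that
\begin{equation}\label{key}
G_{r+1}\le G_r-t_{r+1}/D+\psi(y)+\ip{\nabla F_{\mu_{r+1}}(\theta')}y .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We may assume $\mu_r=0$ and $\Sigma_r=I$. Then both $\tr\Sigma_{r+1}$ and $|\mu_{r+1}|^2$ are at most $\sum_ip_{i,r}|x_i|^2\le1/U_r$. Hence $|x_i|^2\le2(\delta_{i,r+1}+1)/U_r$. With $\nu U_r\le1$ we obtain
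\[
Dq_{i,r}\ge\frac{w_i(\nu+\delta_{i,r+1})}{U_r(\nu+|x_i|^2)}\ge w_i\,\frac{\nu+\delta_{i,r+1}}{3+2\delta_{i,r+1}}\ge w_i\min\Big(\frac\nu3,\frac12\Big).
\]

(ii) By \eqref{dF} and $\Sigma_{r+1}\succeq C(p_r)$, the numbers $D\,\partial_iF(\theta_r)-(D-t_r)q_{i,r}$ are nonnegative. Their sum is $t_r$, which gives the first claim. By \eqref{trace}, $G_r=F_{\tilde\mu_r}(\theta_r)+\log(1-t_r/D)$. The second claim now follows from Lemma~\ref{lem:F}(i).

(iii) By Lemma~\ref{lem:F}(i) and the definition of $q_r$,
\[
F_{\mu_{r+1}}(\theta_{r+1}-y)\le G(\theta_{r+1}-y;\mu_{r+1},\Sigma_{r+1})=G_r+\log\sum_iq_{i,r}\frac{w_i}{q_{i,r}}\e^{-y_i}=G_r+\psi(y).
\]
Combine this with (ii) for $r+1$ and the mean value theorem.
\end{proof}

The next lemma controls the effect of centering $\Sigma_{r+1}$ at the old location.

\begin{Lemma}\label{lem:R}
Fix $K\ge1$ and set $R_\mu=F_\mu-F$. Uniformly over all $\theta$ and all $\mu=m(p')$, where $p'\le Kp(\theta)$ is a probability vector, we have
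\[
R_\mu(\theta)=O(1),\qquad\partial_iR_\mu(\theta)=O(p_i(\theta)),\qquad\ip{\nabla F_\mu(\theta)}\theta=F(\theta)+O(1).
\]
Moreover, $\sum_i\partial_iR_\mu=0$.
\end{Lemma}

\begin{proof}
Let $p=p(\theta)$, $\bar\mu=(\mu^\tT,1)^\tT=\sum_ip_i'z_i$ and $a=M(p)^{-1}\bar\mu$. Then $DR_\mu(\theta)=\log\bar\mu^\tT a$ with $\bar\mu^\tT a\ge1$, and
\[
D\,\partial_iR_\mu(\theta)=p_i\Big(1-\frac{(z_i^\tT a)^2}{\bar\mu^\tT a}\Big).
\]
These numbers sum to zero. The vector $a$ is the least squares solution of $z_i^\tT a=p_i'/p_i$, $i=1,\dots,n$, with weights $p_i$. By Cramer's rule and the Cauchy--Binet formula, it is a convex combination of the solutions of the nonsingular square subsystems \cite{BT}. As $0\le p_i'/p_i\le K$, it is bounded, which proves the first two estimates. It follows that $\ip{\nabla R_\mu(\theta)}\theta=\sum_i\partial_iR_\mu(\theta)\log p_i=O(1)$, and \eqref{euler} gives the third.
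\end{proof}

For $y\in\R^n$, let $F^y\in\mathcal F$ arise from \eqref{CB} by keeping in the first sum only the bases with maximal $\ip{1_J}y$, and in the second only the indices with maximal $y_i$. Let $\mathcal I$ be an \emph{upper level set} of $y$, that is, a nonempty set $\{i:y_i\ge\alpha\}$, and let $\rk\mathcal I$ be the rank of $(z_i)_{i\in\mathcal I}$. Every basis meets $\mathcal I$ in at most $\rk\mathcal I$ elements, and a greedily chosen basis attains these bounds for all upper level sets at once. Hence all retained bases attain them, and
\begin{equation}\label{level}
D\sum_{i\in\mathcal I}\partial_iF^y\equiv\rk\mathcal I+\nu-1 .
\end{equation}
We call a sequence or subsequence $\theta'_r$ \emph{aligned with $y$} if $\theta'_{i,r}-\theta'_{j,r}=r(y_i-y_j)+o(r)$ for all $i,j$. Then the omitted terms are exponentially small relative to the retained ones, so
\begin{equation}\label{aligned}
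\nabla^k(F-F^y)(\theta_r')=O(\e^{-cr})\quad(k=1,2),\qquad p_i(\theta'_r)=O(\e^{-cr})\quad\text{if }y_i<\max_jy_j .
\end{equation}

The following lemma replaces $w$ by corrected weights $\bar q$. This idea is familiar from the Sinkhorn algorithm for infeasible problems \cite{BV}, where $\bar q$ solves a convex problem. Here $\bar q$ may depend on the starting value, and we obtain it from a Lyapunov function for $\theta_r/r$.

\begin{Lemma}\label{lem:drift}
There is a positive probability vector $\bar q$ with $\sum_r|q_r-\bar q|^2<\infty$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a Lyapunov function.} The vectors $\omega_r=\theta_r/r$ are bounded. Let $\pi_r=-\nabla\psi(\omega_r)$, which is the probability vector proportional to $w\e^{-\omega_r}$. We apply \eqref{key} with $y=\omega_r$, so that $\theta'=\theta_r+O(1)$. Lemmata~\ref{lem:step} and \ref{lem:R} give $G_r=F(\theta_r)+O(1)$ and $\ip{\nabla F_{\mu_{r+1}}(\theta')}{\theta_r}=G_r+O(1)$. Therefore
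\[
\frac{G_{r+1}}{r+1}\le\frac{G_r}r+\frac{\psi(\omega_r)-t_{r+1}/D}{r+1}+O(r^{-2}).
\]
On the other hand, with the vector $\mathbf 1$ of ones,
\begin{equation}\label{omega}
(r+1)(\omega_{r+1}-\omega_r)=\log(w/q_r)-\omega_r=\log(\pi_r/q_r)+\psi(\omega_r)\mathbf 1,
\end{equation}
and Taylor's formula yields
\[
\psi(\omega_{r+1})=\psi(\omega_r)-\frac{\KL(\pi_r,q_r)+\psi(\omega_r)}{r+1}+O(r^{-2}).
\]
We add the two estimates. Since $G_r/r+\psi(\omega_r)$ is bounded, it follows that
\begin{equation}\label{logsum}
\sum_{r\ge1}\frac{|\pi_r-q_r|^2+t_r}r<\infty .
\end{equation}

\emph{Step 2: convergence of $\pi_r$.} By \eqref{omega}, $\pi_{r+1}-\pi_r=O(|\pi_r-q_r|/r)$. By \eqref{logsum} and the Cauchy--Schwarz inequality, both the oscillation of $\pi_k$ and the minimum of $|\pi_k-q_k|^2+t_k$ over $r\le k\le2r$ tend to zero. So for each cluster point $\bar q$ of $\{\pi_r\}_r$ there is a subsequence along which $\pi_r\to\bar q$ and $\nabla F(\theta_r)\to\bar q$. The vector $\bar q$ is positive, and along this subsequence $\theta_r$ is aligned with $y=\log(w/\bar q)$. Thus \eqref{level} and \eqref{aligned} give
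\begin{equation}\label{barq}
D\sum_{i\in\mathcal I}\bar q_i=\rk\mathcal I+\nu-1\qquad\text{for all upper level sets $\mathcal I$ of }y .
\end{equation}
As $\bar q$ is proportional to $w$ on each level set of $y$, it is determined by the chain of upper level sets. So there are finitely many cluster points. Since $\pi_{r+1}-\pi_r\to0$, there is only one, and the whole sequence $\{\theta_r\}_r$ is aligned with $y$.

\emph{Step 3: square summability.} The vector $y$ is a linear combination of the indicator vectors of its upper level sets. Hence \eqref{level} and \eqref{barq} imply
\begin{equation}\label{inv}
\ip{\nabla F^y}y\equiv\ip{\bar q}y .
\end{equation}
We apply \eqref{key} with this $y$, for which $\psi(y)=0$. By Lemma~\ref{lem:R} and \eqref{aligned},
\[
\ip{\nabla R_{\mu_{r+1}}(\theta')}y=\sum_i\partial_iR_{\mu_{r+1}}(\theta')\big(y_i-\max_jy_j\big)=O(\e^{-cr}).
\]
So the last term in \eqref{key} is $\ip{\bar q}y+O(\e^{-cr})$, and $\Phi_r=G_r-\ip{\bar q}{\theta_r}$ satisfies
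\[
\Phi_{r+1}\le\Phi_r-\KL(\bar q,q_r)+O(\e^{-cr}).
\]
Along the subsequence of Step 2, the gradient of $F-\ip{\bar q}\cdot\in\mathcal F$ tends to zero. By Lemma~\ref{lem:BL}, the values of this function, and hence the $\Phi_r$, are bounded along it. Therefore $\sum_r\KL(\bar q,q_r)<\infty$.
\end{proof}

From now on, $y=\log(w/\bar q)$ and $\lambda=\min_i\bar q_i/w_i$. Thus $\bar q_i=\lambda w_i$ exactly if $y_i$ is maximal.

\begin{Theorem}[Asymptotics of the Weights]\label{thm:weights}
There are $a,y^{(1)},\dots,y^{(n)}\in\R^n$ with
\[
\theta_r=ry+\sum_{j=1}^ny^{(j)}\log^{(j)}r+a+o(1).
\]
In particular, $\{p_r\}_r$ converges.
\end{Theorem}

\begin{proof}
Let $\eta_r=\theta_r-ry$. The increments $u_r=\log(\bar q/q_r)$ are square summable by Lemma~\ref{lem:drift}. We first show that
\begin{equation}\label{tr}
t_r=O\big(|u_{r-1}|^2+\e^{-cr}\big).
\end{equation}
Only the case $\tilde\mu_r=\mu_r$ needs a proof. Put $\alpha_i=1-q_{i,r-1}/(\lambda w_i)$. Since $p_{i,r}(1-\alpha_i)$ is proportional to $p_{i,r-1}$ and $\mu_r=m(p_{r-1})$, we have
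\[
\mu_{r+1}-\mu_r=\sum_ip_{i,r}\alpha_i(x_i-\mu_r).
\]
As $\Sigma_{r+1}=C(p_r,\mu_r)$, the Cauchy--Schwarz inequality gives $t_r\le\sum_ip_{i,r}\alpha_i^2$. If $y_i$ is maximal, then $\alpha_i=O(|u_{r-1}|)$. Otherwise $\alpha_i$ is bounded and $p_{i,r}=O(\e^{-cr})$. This proves \eqref{tr}.

Now equip $\R^n$ with the inner product $(a,b)\mapsto\sum_i\bar q_ia_ib_i$, and let $f(\theta)=F^y(\theta)-\sum_i\bar q_i\theta_i$. By \eqref{inv}, $f$ is invariant under translations along $y$, so its derivatives at $\eta_r$ and $\theta_r$ agree. By \eqref{aligned}, Lemma~\ref{lem:step}(ii) and \eqref{tr}, its gradient at $\eta_r$ in the new inner product is
\[
q_r/\bar q-\mathbf 1+O(t_r+\e^{-cr})=-u_r+O\big(|u_r|^2+|u_{r-1}|^2+\e^{-cr}\big).
\]
Since $\nabla F(\theta_r)\to\bar q$, Lemma~\ref{lem:F}(iv) and \eqref{aligned} show that the eigenvalues of its Hessian in this inner product are at most $1+o(1)$. So Theorem~\ref{thm:seq} gives the expansion. It implies that each difference $\theta_{j,r}-\theta_{i,r}$ has a limit in $[-\infty,\infty]$. Hence $p_{i,r}=1/\sum_j\e^{\theta_{j,r}-\theta_{i,r}}$ converges.
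\end{proof}

\subsection{Convergence of Location and Scatter}

\begin{Theorem}[Convergence of Algorithm~\ref{alg}, $\nu>0$]\label{thm:main}
Let Assumption~\ref{ass} hold. For every starting value, $\{(\mu_r,\Sigma_r)\}_r$ converges to a pair $(\hat\mu,\hat\Sigma)$. The affine subspace $A=\hat\mu+\ran\hat\Sigma$ is the affine hull of the samples it contains, and the following holds.
\begin{enumerate}
\item The limit is a critical point of $L_A$, and $\kappa(A)\ge\kappa(B)$ for all affine subspaces $B\supseteq A$.
\item If $\nu\ge1$, then $A$ maximizes $\kappa$ and the limit minimizes $L_A$. If $\nu>1$, then $A$ is the smallest maximizer and the limit is the only minimizer of $L_A$. In this case it does not depend on the starting value.
\item If \eqref{KT} holds, then $\hat\Sigma\in\SPD(d)$ for every starting value. If the reverse strict inequality holds for some $B$, then $\hat\Sigma$ is singular for a nonempty open set of starting values.
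\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:weights}, $p_r\to\hat p$. Hence $\mu_r\to\hat\mu=m(\hat p)$ and $\Sigma_r\to\hat\Sigma=C(\hat p)$, and $A$ is the affine hull of the $x_i$ with $\hat p_i>0$.

(i) For $x_i\in A$, let $\hat\delta_i$ be the value of $\delta_i(\hat\mu,\hat\Sigma)$ computed within $A$. We have
\[
z_i^\tT M(p_r)^{-1}z_i=\sup_a\big(2a^\tT z_i-a^\tT M(p_r)a\big),
\]
and the same supremum with $\hat p$ equals $1+\hat\delta_i$. Since $M(p_r)\to M(\hat p)$, the lower limit of the left-hand side is at least $1+\hat\delta_i$. Since $M(p_r)\succeq(1-o(1))M(\hat p)$, the upper limit is at most $1+\hat\delta_i$. Now \eqref{dF} and $\nabla F(\theta_r)\to\bar q$ give $D\bar q_i=\hat p_i(\nu+\hat\delta_i)$. Thus $\hat p_i>0$, so $y_i$ is maximal by \eqref{aligned}, and
\begin{equation}\label{fix}
\hat p_i(\nu+\hat\delta_i)=D\lambda w_i\qquad\text{for all }x_i\in A .
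\end{equation}
Hence the limit is a fixed point of the algorithm on $A$, that is, a critical point of $L_A$. Summing \eqref{fix} gives $\kappa(A)=1/(D\lambda)$.

Let $B$ be any affine subspace and $\hat p(B)=\sum_{x_i\in B}\hat p_i$. The matrix $\sum_{x_i\in B}p_iz_iz_i^\tT\preceq M(p)$ has rank at most $\dim B+1$. Therefore $\sum_{x_i\in B}p_iz_i^\tT M(p)^{-1}z_i\le\dim B+1$. Passing to the limit in \eqref{dF}, we get
\begin{equation}\label{dens}
\frac{w(B)}{\kappa(A)}=D\lambda w(B)\le D\sum_{x_i\in B}\bar q_i\le\nu+\dim B-(\nu-1)\big(1-\hat p(B)\big).
\end{equation}
For $B\supseteq A$ we have $\hat p(B)=1$, which proves (i).

(ii) For $\nu\ge1$, \eqref{dens} gives $\kappa(B)\le\kappa(A)$ for all $B$. For $\nu>1$, equality forces $\hat p(B)=1$, that is, $A\subseteq B$. For the remaining claims we pass to the samples in $A$ and may assume $A=\R^d$. By \eqref{dF} and \eqref{fix}, $\log\hat p$ is a critical point of the convex function $F-\ip w\cdot$. By Lemma~\ref{lem:F}(i),(ii), the minimizers of $L$ are exactly the pairs $(m(p(\theta)),C(p(\theta)))$, where $\theta$ minimizes this function. So the limit is a minimizer. For $\nu>1$ it is the only one, because $\ell$, and hence $F$, is strictly convex modulo $\R\mathbf 1$.

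(iii) Condition \eqref{KT} says that $\kappa(B)<\kappa(\R^d)$ for all $B\ne\R^d$. So $A=\R^d$ by (i). Conversely, let $\kappa(B)>1/D$ and choose coordinates with $B=\R^k\times\{0\}$. As $\eps\to0$,
\[
L\big(0,\diag(I_k,\eps I_{d-k})\big)=\big(\nu+k-Dw(B)\big)\log(1/\eps)+O(1)\to-\infty .
\]
Hence the open set on which $L$ is smaller than all of its finitely many critical values is nonempty. Since the algorithm does not increase $L$, no starting value in this set leads to a nonsingular limit.
\end{proof}

\subsection{Attractors}
For $\nu<1$, Theorem~\ref{thm:main} compares $A$ only with the subspaces containing it. We now show that nothing more can be required, apart from cases of equality. We use the existence theorem for Tyler's functional, see \cite{DPS}: if a probability measure $Q$ on $\R^l\setminus\{0\}$ satisfies $Q(V)<\dim V/l$ for all linear subspaces with $0<\dim V<l$, then $\int xx^\tT|x|^{-2}\,\mathrm dQ=I/l$ in suitable linear coordinates.

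\begin{Theorem}[Attractors of Algorithm~\ref{alg}]\label{thm:attr}
Let Assumption~\ref{ass} hold. Let $A$ be the affine hull of the samples it contains, and let $\kappa(A)>\kappa(B)$ for all affine subspaces $B\supsetneq A$. Then every strict local minimizer of $L_A$ is the limit of Algorithm~\ref{alg} for a nonempty open set of starting values.
\end{Theorem}

\begin{proof}
Choose coordinates with $A=\R^k\times\{0\}$. One and two primes denote the two blocks of a vector, and the two diagonal blocks of a matrix. Let $J=\{j:x_j\notin A\}$. If $k=0$ or $k=d$, the objects belonging to the empty block are omitted.

By hypothesis, there is $\kappa_1<\kappa(A)$ with $w(B)-w(A)<\kappa_1(\dim B-k)$ for all $B\supsetneq A$. Put mass $w_j$ at $x_j''$ for $j\in J$, and add a multiple of the uniform measure on the sphere so that the total mass is $\kappa_1(d-k)$. After normalization, the quoted theorem applies. So we may assume that
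\[
\sum_{j\in J}w_j\frac{x_j''x_j''^{\tT}}{|x_j''|^2}\preceq\kappa_1I .
\]
Let $\hat\zeta=(\hat\mu',\hat\Sigma')$ be the local minimizer, $\hat p$ the corresponding weight vector, and $T_A$ one step of the algorithm on $A$. Since $L_A$ has finitely many critical values, $\hat\zeta$ is the only critical point and the only minimizer in a small closed ball $W$ around it. Set $\zeta_r=(\mu_r',\Sigma_r')$ and $\eps_r=\max_{j\in J}p_{j,r}|x_j''|^2/w_j$, with $\eps_r=0$ if $J$ is empty.

\emph{Step 1: one iteration.} We claim that for sufficiently small $W$ and $\bar\eps>0$ there is $\rho<1$ with the following property. Suppose that $r\ge1$ or $\mu_0''=0$, and that
\begin{equation}\label{hyp}
\eps_r<\bar\eps,\qquad p_{i,r}>\hat p_i/2\quad(i\notin J),\qquad\zeta_{r+1}\in W .
\end{equation}
Then, with a constant independent of $r$ and of the starting value,
\begin{equation}\label{concl}
\eps_{r+1}\le\rho\eps_r,\qquad p_{i,r+1}>\hat p_i/2\quad(i\notin J),\qquad\zeta_{r+2}=T_A(\zeta_{r+1})+O(\eps_r).
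\end{equation}
Let $N=\sum_{j\in J}p_{j,r}x_j''x_j''^{\tT}$, so that $0\prec N\preceq\kappa_1\eps_rI$. By the Cauchy--Schwarz inequality and $p_{r-1}\le Kp_r$, both $\mu_r''\mu_r''^{\tT}$ and $\mu_{r+1}''\mu_{r+1}''^{\tT}$ are $\preceq O(\eps_r)N$. Hence
\begin{equation}\label{N}
\Sigma''_{r+1}\preceq(1+O(\eps_r))N,\qquad\sum_{j\in J}p_{j,r}(x_j''-\mu''_{r+1})(x_j''-\mu''_{r+1})^\tT\succeq(1-O(\eps_r))N .
\end{equation}
Write $\delta_i=\delta_{i,r+1}$, and let $\delta_i',\delta_i''\le\delta_i$ be the same quantities computed from one block only. By \eqref{N} and $\mu''_{r+1}=O(\eps_r)$,
\[
\delta_j\ge(1-O(\eps_r))\frac{|x_j''|^2}{\kappa_1\eps_r}\quad(j\in J),\qquad\sum_{j\in J}p_{j,r}\delta_j\ge d-k-O(\eps_r).
\]
Identity \eqref{trace} also holds for the first block, with $k$ in place of $d$ and a number $t_r'\le t_r$. So $\sum_ip_{i,r}(\delta_i-\delta_i')\le d-k$. The $\delta_j'$ are bounded because $\zeta_{r+1}\in W$. It follows that $0\le\delta_i-\delta_i'=O(\eps_r)$ for $i\notin J$. Consequently
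\[
U_{r+1}=\sum_{i\notin J}\frac{w_i}{\nu+\delta_i'}+O(\eps_r),\qquad\eps_{r+1}\le(1+O(\eps_r))\frac{\kappa_1\eps_r}{U_{r+1}},
\]
and $p_{r+1}$ differs by $O(\eps_r)$ from the weights which $T_A$ computes from $\zeta_{r+1}$. At $\hat\zeta$ these weights are $\hat p$, and the last sum equals $\kappa(A)>\kappa_1$. This proves \eqref{concl}.

\emph{Step 2: stability.} Choose a smaller ball $W_1$ around $\hat\zeta$ such that $T_A(W_1)$ lies in $W$ at positive distance from its boundary. Then $\gamma=\inf_{W\setminus W_1}L_A-L_A(\hat\zeta)>0$. Suppose that \eqref{hyp} holds for $r=1$, with $\eps_1$ and $|\zeta_2-\hat\zeta|$ sufficiently small. Since $T_A$ does not increase $L_A$, induction based on \eqref{concl} shows for all $r\ge2$ that $\zeta_r\in W$ and
\[
L_A(\zeta_r)\le L_A(\zeta_2)+O\big(\eps_1/(1-\rho)\big)<L_A(\hat\zeta)+\gamma ,
\]
and hence that $\zeta_r\in W_1$. Thus $\eps_r$, $\mu_r''$ and $\Sigma_r''$ tend to zero. The limit of $\zeta_r$, which exists by Theorem~\ref{thm:main}, is a fixed point of $T_A$ in $W$ and so equals $\hat\zeta$.

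Finally, start at $\mu_0=(\hat\mu',0)$ and $\Sigma_0=\diag(\hat\Sigma',\eps I)$. As $\eps\to0$, we have $\eps_0\to0$, $p_0\to\hat p$ and $\zeta_1\to\hat\zeta$. By Step 1 with $r=0$, the conditions just imposed for $r=1$ hold if $\eps$ is small. By continuity they also hold for all nearby starting values.
\end{proof}

For generic samples, the two theorems give an exact threshold in $\nu$.

\begin{Corollary}[Samples in General Position]
Let $n\ge d+2$ and $w_i=1/n$, and let any $d+1$ samples be affinely independent. If $\nu>d/(n-1)$, then Algorithm~\ref{alg} converges from every starting value to a critical point of $L$ in $\R^d\times\SPD(d)$. If $\nu<d/(n-1)$, then each pair $(x_i,0)$ is the limit for a nonempty open set of starting values.
\end{Corollary}

\begin{proof}
A subspace of dimension $k<d$ has density at most $(k+1)/(n(k+\nu))$. For $\nu\ge1$ this is at most $(d+1)/(nD)<1/D$. For $\nu<1$ it decreases strictly in $k$, starting from $\kappa(\{x_i\})=1/(n\nu)$. This value is smaller than $\kappa(\R^d)=1/D$ if $\nu>d/(n-1)$, and larger if $\nu<d/(n-1)$. Now apply Theorem~\ref{thm:main}(iii) and Theorem~\ref{thm:attr}.
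\end{proof}

\begin{Remark}
Let $d=1$.
\begin{enumerate}
\item For every $\nu<1$ we can give two distinct samples weights $w_1>w_2>\nu/D$. By Theorem~\ref{thm:attr}, $(x_2,0)$ attracts an open set, although $\{x_2\}$ does not maximize $\kappa$. So Theorem~\ref{thm:main}(ii) fails for every $\nu<1$.
\item For any $\nu>0$, give the samples $-1,0,1$ the weights $\frac1{2D},\frac\nu D,\frac1{2D}$ and let $\mu_0=0$. Then $\mu_r=0$ and $\Sigma_{r+1}^{-1}=\Sigma_r^{-1}+D$. So the convergence can be sublinear, and $\theta_r-ry$ can be unbounded.
\end{enumerate}
\end{Remark}

\section{Conclusion}\label{sec:concl}
We proved that the multivariate myriad filter converges without restrictions on the degrees of freedom, the weights or the position of the spanning samples. Its limit is a critical point of a Student-$t$ likelihood with the same $\nu$ on an affine subspace, and we determined the possible subspaces up to cases of equality.

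Some questions remain open. For $\nu<1$, our results do not decide whether a subspace attracts an open set when it is exactly as dense as a larger one, nor whether saddle points are avoided for almost all starting values. Further, Theorem~\ref{thm:weights} provides no formula for the coefficients of the logarithms. A combinatorial description as in \cite{HKKP} would be of interest.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:limit}]
All distances are truncated at $1$. For fixed $(z,v)$, the tame function $s\mapsto\dist((z,v),\Lambda^s)$ has a limit. Hence every cluster point of a sequence $(z_k,v_k)\in\Lambda^{s_k}$ with $s_k\to\infty$ lies in $\Lambda_y$.

(i) The function
\[
\varphi(s,\rho)=\sup\big\{\dist((z,v),\Lambda_y):(z,v)\in\Lambda^s,\ |z|_\infty\le\rho\big\}
\]
is definable in $(\e^s,\e^\rho)$. By compactness, it tends to zero as $s\to\infty$ for each fixed $\rho\ge0$. By (D2), it is then either eventually zero or asymptotic to a multiple of $\e^{bs}$, where $b<0$ belongs to a finite set independent of $\rho$. Let $c>0$ be smaller than all these $|b|$. Then
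\[
s_1(\rho)=\sup\big(\{s_0\}\cup\{s\ge s_0:\varphi(s,\rho)>\e^{-cs}\}\big)
\]
is finite and tame. By \eqref{growth}, there is $K>0$ with $s_1(\rho)\le K\rho$ for large $\rho$. The claim follows with $\eps=1/(2K)$.

(ii) Given $(z,v)\in\Lambda_y$, (D1) provides a tame map $s\mapsto(z(s),v(s))\in\Lambda^s$ converging to $(z,v)$. By \eqref{growth}, $z'(s)\to0$. Along the arc $(s,sy+z(s),v(s))$ in $\Lambda$ we have $\ip{v(s)}{y+z'(s)}=|v(s)|^2$. Now let $s\to\infty$.

(iii) Let $(z(\tau),v(\tau))$ be an arc in $\Lambda_y$. We may assume that its parameter interval is bounded. By (D1), there is a tame family $(z_s(\tau),v_s(\tau))\in\Lambda^s$ which converges pointwise to the arc as $s\to\infty$. We apply cell decomposition in the variables $(\e^s,\tau)$. For large $s$, it yields a fixed number of tame points $\tau_j(s)$ between which the family is $C^2$ and each component of $\ddot z_s$ has a constant sign, independent of $s$. The points $\tau_j(s)$ converge.

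Near any $\tau$ different from their limits, the components of $z_s$ are convex or concave functions converging pointwise to those of the differentiable function $z$. This implies $\dot z_s(\tau)\to\dot z(\tau)$. For fixed $s$, the map $\tau\mapsto(s,sy+z_s(\tau),v_s(\tau))$ is an arc in $\Lambda$ near that point, so $\ip{v_s}{\dot z_s}=0$. Hence $\ip v{\dot z}=0$ for all but finitely many $\tau$, and by continuity for all.
\end{proof}

\end{document}
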